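\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vze}{\boldsymbol{\zeta}}
\newcommand{\FS}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\lat}{\lambda_t}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
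\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title{The Optimal Number of Steps in Sequential\\ Lasso Screening on Random Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential screening reaches a target lasso problem through intermediate problems, using each solution to discard features from the next. We ask how many steps are needed if at most $M$ features may survive each screening. We consider all schedules and all tests whose safety rests on the dual constraints and on exact earlier solutions. This class contains the dome, DPP, EDPP and Sasvi tests, with any number of added half spaces. For $p=n^{\gamma}$ random unit features in $\R^n$ and $M=n^{\mu}$, with $\mu<\gamma$ above an explicit threshold, the minimum has order $\sqrt{n/\log n}$, and we determine its leading constant. The data point may be independent of the dictionary, with the target regularization a fixed fraction of $\lm$. It may also contain a sparse signal, if the regularization is of the order of the noise level and not too small. A feedback rule that regulates the screened dictionary size attains the minimum. We also find the leading constants for geometric grids and for the DASS feedback rule of Wang, Chen and Ramadge. Even when optimally tuned, DASS takes more than twice the minimum, by a factor that can be arbitrarily large.
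\end{abstract}

\section{Introduction}\label{sec:intro}
Many methods in signal processing and machine learning represent a data point $\vy\in\R^n$ using a few columns, or \emph{features}, of a dictionary $D=[\vd_1,\dots,\vd_p]$. The weights are commonly found by solving the lasso problem \cite{Tib}
\begin{equation}\label{eq:lasso}
\min_{\vw\in\R^p}\quad \tfrac12\|\vy-D\vw\|_2^2+\lambda\|\vw\|_1 .
\end{equation}
If $D$ is too large to hold in memory, one can read it in pieces and discard the features that provably receive zero weight. This is safe screening \cite{EVR,XWR}.

A single screening test is weak unless $\lambda$ is close to $\lm=\max_i|\vd_i^T\vy|$. Sequential schemes therefore approach the target value $\lat$ through a schedule $\lambda_1>\dots>\lambda_N=\lat$, and use each solution to screen the next problem. Available tests include the sequential dome \cite{XWR}, DPP and EDPP \cite{WWY}, and Sasvi \cite{LZWY}. Each step costs a pass over the dictionary and a lasso solve. The memory requirement is set by the largest screened dictionary.

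Wang, Chen and Ramadge \cite{WCR} proposed choosing the schedule by feedback. Their rule, data-adaptive sequential screening (DASS), holds the diameter of the screening region at a value $R$. They bound its number of steps by $1+\log(1/\lat)/\log(1+R/2C)$, where $C$ bounds the norm of the dual solutions, and they find experimentally that it outperforms geometric grids. They end by suggesting that $R$ could be varied so as to regulate the size of the screened dictionary. We study how much can be gained in this way, or by any other change to the schedule or the test.

Size regulation itself has earlier sources. El Ghaoui, Viallon and Rabbani \cite{EVR} choose the next parameter by bisection so that the SAFE test meets a memory limit. Liu et al.\ \cite{LZWY} and Larsson \cite{Lar} compute, for each feature, a range of parameters over which it can be discarded. Ndiaye and Takeuchi \cite{NT} relate the step size to the size of the safe active set. The limitations that we know of concern other questions. Fercoq, Gramfort and Salmon \cite{FGS} give values of $\lambda$ below which particular sphere tests reject nothing. Worst-case bounds are known for the number of pieces in an exact or approximate regularization path \cite{MY,GMLS,NLFST}. We are not aware of a published lower bound on the number of screening steps under a memory limit.

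We make two contributions, both for dictionaries of independent random unit features and under the assumptions on $M$, $\vy$ and $\lat$ listed in \S\ref{sec:main}. First, we find the minimum number of steps over all schedules and all \emph{sequentially safe} tests (Definition~\ref{def:safe}). It is
\[
N_{\rm opt}=(1+o(1))\,\frac B2\log X,\qquad X=\frac{B-1/\lm}{B-T}.
\]
Here $B\sim\sqrt{n/(2\log(p/M))}$, and $T<B$ is the asymptotic norm of the target dual solution. The lower bound permits a test to use all $2p$ dual constraints and all earlier solutions. It is attained by a feedback rule that uses one ball built from the last solution. When $M=n^\mu$ with $\mu>1$, a corresponding lower bound holds for all data points at once, even if the intermediate problems may change $\vy$.

Second, we show that optimally tuned DASS needs $(1+o(1))B(X-1)$ steps, and we give the corresponding formula for geometric grids. In this model, DASS can therefore be improved by the factor $2(X-1)/\log X$ and no further.

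The lower bounds do not apply to methods that read the dictionary in order to certify new dual points. Examples are dynamic screening \cite{FGS}, exact homotopy, and the strong rule followed by an optimality check \cite{Strong}.

Notation and the relevant tests are reviewed in \S\ref{sec:back}. The optimal number of steps is found in \S\ref{sec:main} and compared with existing schedules in \S\ref{sec:comp}. \S\ref{sec:conc} concludes. All proofs appear in the supplementary material.

\section{Background}\label{sec:back}
The features of $D$ have unit norm, $\|\cdot\|$ is the Euclidean norm, and all lasso problems are solved exactly. We use the parameter $s=1/\lambda$. The dual solution of \eqref{eq:lasso} is the projection $\vth(s)$ of $s\vy$ onto
\[
\FS=\{\vth:\ |\vd_i^T\vth|\le1,\ i=1,\dots,p\}.
\]
It is characterized within $\FS$ by
\begin{equation}\label{eq:vi}
(s\vy-\vth(s))^T(\vth(s)-\vx)\ge0\qquad\text{for all }\vx\in\FS .
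\end{equation}
A vector $\vw$ and a point $\vth\in\FS$ are optimal if and only if $s\vy-\vth=sD\vw$ and $\vd_i^T\vth=\sgn w_i$ whenever $w_i\ne0$. Since projection is monotone, $\vy^T\vth(s)$ is nonnegative and nondecreasing in $s$.

Put $s_0=1/\lm$ and $s_t=1/\lat$. A schedule is a sequence $s_0<s_1<\dots<s_N=s_t$. We write $\Delta_k=s_k-s_{k-1}$ and $\vth_k=\vth(s_k)$, so $\vth_0=s_0\vy$. The test associated with a region \emph{keeps} $\vd_i$ if $|\vd_i^T\vth|\ge1$ somewhere in the region, and rejects it otherwise.

For $s>s_0$, let $\vn$ be the unit vector along $s\vy-\vth(s)$ and set $\vv(s)=(I-\vn\vn^T)\vy$. Set $\vv(s_0)=\vy$. Because $s\vv(s)=(I-\vn\vn^T)\vth(s)$ for $s>s_0$, we have
\begin{equation}\label{eq:speed}
\|\vv(s)\|\le\|\vth(s)\|/s .
\end{equation}
Let $\BB(s,\Delta)$ be the ball whose diameter is the segment from $\vth(s)$ to $\vth(s)+\Delta\vv(s)$. The EDPP bound \cite{WWY} is
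\begin{equation}\label{eq:edpp}
\vth(s+\Delta)\in\BB(s,\Delta).
\end{equation}
To see this, note that $\vn^T\vy\ge0$, so $(s+\Delta)\vy-\Delta\vv(s)$ projects to $\vth(s)$. Firm nonexpansiveness of the projection then gives \eqref{eq:edpp}.

DASS \cite{WCR} screens the step from $s$ to $s+\Delta$ with the dome
\[
\{\vth:\ \|\vth-(s+\Delta)\vy\|\le\|\vth(s)-(s+\Delta)\vy\|,\ \ \vn^T\vth\le\vn^T\vth(s)\}.
\]
Its base is the disk orthogonal to $\vn$ with center $\vth(s)+\Delta\vv(s)$ and radius $\Delta\|\vv(s)\|$. The dome is the smaller cap on this base, so it lies in $\BB(s,2\Delta)$. The DASS schedule is
\begin{equation}\label{eq:dass}
\Delta_k\|\vv(s_{k-1})\|=R/2,
\end{equation}
with the last step shortened to end at $s_t$. The algorithm leaves $\lambda_1$ free, and we use \eqref{eq:dass} for $k=1$ as well. The first region is then the intersection of $\BB(s_0,2\Delta_1)$ with one dual constraint.

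\section{Size-Regulated Sequential Screening}\label{sec:main}
While a pass is in progress, the tests above use one fact about the unread features: the earlier dual solutions satisfy their constraints. We take this as the definition of the class.

\begin{definition}\label{def:safe}
An \emph{extension} of $D$ at step $k$ is a dictionary obtained by appending columns, of any norm, for which $\vth_0,\dots,\vth_{k-1}$ remain feasible. A test at step $k$ is \emph{sequentially safe} if every feature that it rejects has zero weight in every solution of the $k$-th problem, for every extension.
\end{definition}

The test and the schedule may otherwise depend on $(D,\vy)$ in any way. An extension has the same earlier dual solutions as $D$ and retains all of its constraints. Hence the dome, DPP, EDPP and Sasvi tests are sequentially safe. So is a duality gap test whose dual point is an earlier solution. All of them stay in the class when their regions are intersected with any number of dual constraints.

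The next lemma is the source of our lower bounds. It shows that if the dual solution moves a distance $2r$, then an unread feature could instead have displaced it by nearly $r$ from the midpoint of that move, towards almost any given constraint. Condition \eqref{eq:hyp} is the variational inequality used in \cite{LZWY}. We write $P_V$ for orthogonal projection onto a subspace $V$.

\begin{lemma}\label{lem:det}
Let the $k$-th dual problem be the projection of $\vq$ onto $\FS$, and let $\PP=\{\pm\vth_0,\dots,\pm\vth_{k-1}\}$. Suppose that $\va,\vb\in\FS$ satisfy
\begin{equation}\label{eq:hyp}
(\vq-\vz)^T(\vz-\vx)\ge0\qquad\text{for }\vz\in\{\va,\vb\},\ \vx\in\PP .
\end{equation}
Put $\vm=(\va+\vb)/2$ and $r=\|\va-\vb\|/2$. Let $0<\delta\le1/4$, and assume $|\vd_i^T\vd_j|\le\delta$ for $i\ne j$. Let $V$ be a subspace containing $\vq$, $\va$, $\vb$, $\PP$ and every feature with $|\vd_i^T\vm|>1-3\delta$. Then every sequentially safe test keeps each feature $\vd$ for which
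\[
\|P_V\vd\|\le\delta\qquad\text{and}\qquad|\vd^T\vm|+(1-\delta)r>1 .
\]
\end{lemma}

We now specify the random model. Limits are taken as $n\to\infty$.
\begin{itemize}
\item[(A1)] The features are independent and uniform on the unit sphere of $\R^n$. We have $\log p/\log n\to\gamma$ and $\log M/\log n\to\mu$, where $0<\mu<\gamma<\infty$.
\end{itemize}
Three lengths govern the problem:
\[
\Lambda=\sqrt{\frac{n}{2\log n}},\qquad
A=\frac{\Lambda}{\sqrt{\gamma-1}}\ \ (A=\infty\text{ if }\gamma\le1),\qquad
B=\frac{\Lambda}{\sqrt{\gamma-\mu}} .
\]
Up to factors $n^{o(1)}$, a fixed unit vector has correlation above $1/B$ with $M$ features. When $\gamma>1$, it has correlation above $1/A$ with $n$ features.
\begin{itemize}
\item[(A2)] $\vy=D\vw_0+\vg$, where $\vg$ is a deterministic unit vector. The vector $\vw_0$ is deterministic, satisfies $\|\vw_0\|_1\le n^{O(1)}$, and has at most $n^\nu$ nonzero entries for a constant $\nu<\min\{1,\mu\}$.
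\item[(A3)] $s_t/\Lambda\to\tau$ in probability, for a constant $\tau>\gamma^{-1/2}$. The length $T=\min\{\tau\Lambda,A\}$ satisfies $T<B$. If $\vw_0\ne0$, then also $\tau\Lambda<A$.
\end{itemize}
The condition $T<B$ says that $\mu>\min\{1,\gamma-\tau^{-2}\}$. It is automatic when $\mu>1$. If $\vw_0=0$, then $s_0=(\gamma^{-1/2}+o(1))\Lambda$, so $\tau$ simply encodes a fixed ratio $\lat/\lm\in(0,1)$.

``With high probability'' (w.h.p.) means with probability tending to one. Error terms are uniform over the features, parameters and schedules in a statement.

Two lemmas describe the dual geometry. The first follows the path while its norm is below $A$. The second holds uniformly in all directions.

\begin{lemma}\label{lem:path}
Assume (A1) and (A2). Let $\bar s<\min\{A,B\}$ be a constant multiple of $\Lambda$. There are constants $c,\kappa>0$ for which the following holds w.h.p. There is a set $S$ of at most $K=n^{-c}\min\{n,M\}$ indices such that $V=\mathrm{span}\{\vg,\ \vd_i: i\in S\}$ contains $\vy$, and for all $0\le s\le\bar s$ and $j\notin S$,
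\begin{gather*}
\vth(s)\in V,\qquad \|\vth(s)-s\vg\|=O(\sqrt K),\qquad\|P_V\vd_j\|=o(1),\\
\vd_j^T\vth(s)=s\,\vd_j^T\vg+o(1),\qquad|\vd_j^T\vth(s)|\le1-\kappa .
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:unif}
Assume (A1) with $\gamma>1$. For fixed values of the constants, each of the following holds w.h.p.
\begin{itemize}
\item[(a)] Let $0<x<\sqrt{\gamma-1}$. For every unit vector $\vu$, there are $n^{\gamma-x^2+o(1)}$ features with $|\vd_j^T\vu|\ge x/\Lambda$. Consequently every point of $\FS$ has norm at most $A+o(\Lambda)$.
\item[(b)] Let $\epsilon,\eta\in(0,1)$. For every $\vm$ with $\|\vm\|\le(1-\epsilon)A+2$, fewer than $\eta n$ features have $|\vd_j^T\vm|>1-\epsilon/2$.
\item[(c)] Let $\delta\in(0,1)$. For every subspace $V$ of dimension at most $\delta^2n/16$, at most $n\log n$ features have $\|P_V\vd_j\|>\delta$.
\end{itemize}
\end{lemma}

Lemmas \ref{lem:det} and \ref{lem:path} limit the progress of a single step.

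\begin{proposition}\label{pro:step}
Assume (A1)--(A3), and let $\bar s<T$ be a constant multiple of $\Lambda$. W.h.p., if $s_{k-1}<\bar s$ and a sequentially safe test keeps at most $M$ features at step $k$, then
\[
\|\vth(\min\{s_k,\bar s\})-\vth(s_{k-1})\|\le2(1-s_{k-1}/B)+o(1).
\]
\end{proposition}

To match this bound, we take nearly the longest step that the ball \eqref{eq:edpp} allows. This combines the memory-limited recursion of \cite{EVR} with per-feature thresholds as in \cite{LZWY,Lar}.

\begin{algo}[size-regulated screening]\label{alg}
Start at $s=s_0$, and repeat the following until $s=s_t$.
\begin{enumerate}
\item For each feature, find the smallest $\Delta^{(j)}\in[0,\infty]$ such that, for one choice of sign,
\[
\pm\vd_j^T\vth(s)+\tfrac12\Delta^{(j)}\bigl(\|\vv(s)\|\pm\vd_j^T\vv(s)\bigr)\ge1 .
\]
If no finite value qualifies, set $\Delta^{(j)}=\infty$.
\item Let $\Delta^*$ be the $(M+1)$-st smallest threshold. Set $\Delta=\min\{(1-1/n)\Delta^*,\ s_t-s\}$.
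\item Keep the features with $\Delta^{(j)}\le\Delta$, solve the reduced problem at $s+\Delta$, and replace $s$ by $s+\Delta$.
\end{enumerate}
\end{algo}

The kept features are exactly those that the test for $\BB(s,\Delta)$ keeps. There are at most $M$ of them whenever $\Delta^*>0$. A heap of $M+1$ features finds them, and the step length, in one pass. The following proposition shows that the steps are long.

\begin{proposition}\label{pro:up}
Assume (A1)--(A3) and fix a small $\epsilon>0$. W.h.p.\ the following hold.
\begin{itemize}
\item[(a)] $\|\vth(s)\|=\min\{s,T\}+o(\Lambda)$ for $s_0\le s\le s_t$.
\item[(b)] For these $s$, the test for $\BB(s,\Delta)$ keeps at most $M$ features whenever
\[
\Delta\|\vv(s)\|\le2\bigl(1-\min\{s,T\}/B-\epsilon\bigr).
\]
\item[(c)] Let $\phi$ be nonincreasing with values in $[\epsilon,2]$. If every step but the last satisfies $\Delta_k\|\vv(s_{k-1})\|\ge\phi(s_{k-1})$, then $N\le\int_{s_0}^T ds/\phi(s)+o(\Lambda)$.
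\end{itemize}
\end{proposition}

Let $N_{\rm opt}$ be the least $N$, over all schedules and all sequentially safe tests, for which every step keeps at most $M$ features.

\begin{theorem}\label{thm:opt}
Assume (A1)--(A3), and put $X=(B-s_0)/(B-T)$. W.h.p.,
\[
N_{\rm opt}=(1+o(1))\,\frac B2\log X ,
\]
and Algorithm \ref{alg} uses $(1+o(1))N_{\rm opt}$ steps while keeping at most $M$ features at each step.
\end{theorem}

More memory does not drive the leading constant to zero. Instead there is a sharp threshold below which screening fails almost completely.

\begin{corollary}\label{cor}
Assume (A1)--(A3), put $N_c=(T-s_0)/2$, and fix $\epsilon\in(0,1)$. W.h.p., every sequentially safe scheme with at most $(1-\epsilon)N_c$ steps has a step that keeps $p-o(p)$ features. Also w.h.p., some sequentially safe scheme with at most $(1+\epsilon)N_c$ steps keeps $o(p)$ features at every step.
\end{corollary}

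For example, when $\vw_0=0$, a first step to $\lambda_1=0.95\lm$ already keeps almost the whole dictionary. This is why we start DASS with \eqref{eq:dass}.

In the application of \cite{WCR}, one dictionary serves many data points, and the intermediate solutions are of no interest in themselves. One might therefore vary $\vy$ as well as $\lambda$ along the way. For $\mu>1$ the lower bound survives this freedom and needs no assumption on $\vy$.

\begin{theorem}\label{thm:all}
Assume (A1) with $\mu>1$. W.h.p., $D$ has the following property. Let $\vth_0\in\FS$ and $\vq_1,\dots,\vq_N\in\R^n$ be arbitrary, and let $\vth_k$ be the projection of $\vq_k$ onto $\FS$. If sequentially safe tests keep at most $M$ features in each of these $N$ problems, then
\[
N\ge\frac B2\log\frac{B-\|\vth_0\|}{B-\|\vth_N\|}-o(\Lambda).
\]
\end{theorem}

\section{Comparison with DASS and Geometric Grids}\label{sec:comp}
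Let $N_{\rm DASS}$ be the least number of steps of DASS over all $R$ for which its dome test keeps at most $M$ features at every step. Let $N_{\rm geo}$ be the least $N$ for which the grid $s_k=s_0(s_t/s_0)^{k/N}$ meets the same limit with some sequentially safe tests. Both may be tuned to the instance.

\begin{theorem}\label{thm:comp}
Assume (A1)--(A3). W.h.p.,
\[
N_{\rm DASS}=(1+o(1))\,B(X-1),\qquad
N_{\rm geo}=(1+o(1))\,\frac{BT}{2(B-T)}\log\frac{\lm}{\lat}.
\]
\end{theorem}

The ratio $N_{\rm DASS}/N_{\rm opt}$ is thus asymptotic to $2(X-1)/\log X>2$. The factor $2$ arises because the dome is twice as wide as the ball \eqref{eq:edpp}. The factor $(X-1)/\log X$ is the cost of a constant $R$, which must be small enough for the end of the path. It is unbounded as $B/T$ decreases to $1$.

On the other hand, $N_{\rm geo}/N_{\rm DASS}\ge(\frac12-o(1))\log(\lm/\lat)$. At the ratio $\lat/\lm=0.1$ studied in \cite{WCR}, DASS therefore needs fewer steps than a geometric grid with any sequentially safe test. Table \ref{tab} evaluates the three formulas at this ratio.

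\begin{table}[h]
\centering
\begin{tabular}{cc|ccc}
$p$ & $M$ & optimal & DASS & geometric\\\hline
$n^{2}$ & $n^{1.5}$ & 0.53 & 1.41 & 5.56\\
$n^{2}$ & $n^{1.1}$ & 1.39 & 8.07 & 31.7\\
$n^{1.2}$ & $n^{1.1}$ & 1.54 & 4.95 & 9.63
\end{tabular}
\caption{Limits of $N\lm$ for $\vw_0=0$ and $\lat/\lm=0.1$, computed from Theorems \ref{thm:opt} and \ref{thm:comp}.}
\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}
In the random model (A1)--(A3), regulating the screened dictionary size by feedback is asymptotically optimal among sequentially safe schemes. Extra half spaces, older solutions and advance knowledge of the path do not change the leading term. The optimal number of steps has the order of the norm of the target dual solution. Under a memory limit, the linear dependence on that norm in the bound of \cite{WCR} is therefore unavoidable.

Our results are asymptotic, and we have not estimated the rate of convergence. The lower bounds also use incoherence. On strongly correlated dictionaries extra half spaces may be much more valuable, and the optimal number of steps there remains open.

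\newpage
\section*{Supplementary Material}

\subsection*{Standard estimates}
Let $\vd$ be uniform on the unit sphere. Fix a unit vector $\vu$, a subspace $V$ and a constant $x>0$. For an absolute constant $c_0>0$ and all $t>0$,
\begin{align}
\Pr\{|\vd^T\vu|\ge x/\Lambda\}&=n^{-x^2+o(1)},\label{eq:tail}\\
\Pr\{\|P_V\vd\|\ge\sqrt{\dim V/n}+t\}&\le2e^{-c_0nt^2}.\label{eq:conc}
\end{align}
The first follows from the density of $\vd^T\vu$, which is proportional to $(1-t^2)^{(n-3)/2}$. The second is concentration on the sphere. We also use the following bound \cite{DS}. For $\ell\le n$, the singular values of an $n\times\ell$ standard Gaussian matrix lie within $\sqrt\ell+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. Our features are normalized Gaussian columns, and w.h.p.\ all the normalizing factors are $(1+o(1))\sqrt n$.

Write $\xi_j=\vd_j^T\vg$. By \eqref{eq:tail} and a union bound, w.h.p.\ all $|\xi_j|$ and all $|\vd_i^T\vd_j|$ with $i\ne j$ are $O(1/\Lambda)$. The number of $j$ with $|\xi_j|\ge x/\Lambda$ is binomial with mean $n^{\gamma-x^2+o(1)}$. Thus, for fixed $\delta\in(0,1)$, w.h.p.
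\begin{equation}\label{eq:count}
\#\{j:|\xi_j|\ge(1-\delta)/B\}\ge3M,\qquad
\#\{j:|\xi_j|\ge(1+\delta)/B\}\le M/2 .
\end{equation}

Finally, $\vy$ is independent of the $p-o(p)$ features outside the support of $\vw_0$. By \eqref{eq:tail}, their largest correlation with $\vy$ is $(\sqrt\gamma+o(1))\|\vy\|/\Lambda$ w.h.p. The remaining features span a random subspace of dimension $o(n)$, so $\|\vy\|\ge1-o(1)$ by \eqref{eq:conc}. Together with $\lm\le\|\vy\|\le n^{O(1)}$, this gives
\begin{equation}\label{eq:s0}
n^{-O(1)}\le s_0\le(\gamma^{-1/2}+o(1))\Lambda ,
\end{equation}
with asymptotic equality on the right if $\vw_0=0$. In particular, $T-s_0$ and $B-T$ both have order $\Lambda$.

\subsection*{Proof of Lemma \ref{lem:det}}
\begin{proof}
Change the sign of $\vd$ if necessary, so that $0\le\vd^T\vm\le1$. Put
\[
\ve=\vd-P_V\vd,\qquad\vze=(1-\vd^T\vm)\,\ve/\|\ve\|^2,\qquad\vz=\vm+\vze .
\]
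Then $\vd^T\vz=1$. Since $\|\ve\|^2\ge1-\delta^2$, the hypothesis on $\vd$ gives $\|\vze\|<r$.

We check that $\vz\in\FS$. A feature in $V$ has $\vd_i^T\vz=\vd_i^T\vm$, and $\vm\in\FS$. Any feature outside $V$, other than $\vd$, has $|\vd_i^T\vm|\le1-3\delta$ and $|\vd_i^T\ve|\le2\delta$. For such a feature $|\vd_i^T\vze|\le2\delta/(1-\delta^2)\le3\delta$, so its constraint also holds at $\vz$.

For $\vx\in\PP$, let $f(\vu)=(\vq-\vu)^T(\vu-\vx)$. This function is $-\|\vu\|^2$ plus an affine function whose gradient lies in $V$. Since $\vm\in V$ and $\vze\perp V$,
\[
f(\vz)=f(\vm)-\|\vze\|^2=\tfrac12\bigl(f(\va)+f(\vb)\bigr)+r^2-\|\vze\|^2>0 .
\]
Hence, for small $\eta>0$, the vector $\vh=\vq-\vz-\eta\vd$ satisfies $\vh^T\vz>\vh^T\vx$ for all $\vx\in\PP$. As $\PP$ is symmetric, $\vh^T\vz>|\vh^T\vth_i|\ge0$ for $i<k$.

Append the column $\vd'=\vh/(\vh^T\vz)$ to $D$. All earlier solutions remain feasible, so this is an extension. The point $\vz$ is feasible for it, and
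\[
\vq-\vz=\eta\,\vd+(\vh^T\vz)\,\vd',\qquad\vd^T\vz=\vd'^T\vz=1 .
\]
These are the optimality conditions for a solution with nonzero weight on $\vd$. A sequentially safe test must therefore keep $\vd$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:path}}
\begin{proof}
We solve a restricted problem and then check the remaining constraints, as in the primal-dual witness method \cite{Wai}. Let $S$ consist of the support of $\vw_0$ and the indices with $\bar s|\xi_j|>1-2\kappa$. The assumption on $\bar s$ gives $\gamma-(\Lambda/\bar s)^2<\min\{1,\mu\}$. By \eqref{eq:tail} and (A2), if $\kappa$ and $c$ are small enough then $|S|\le K$ w.h.p., and $K\ge n^{c}$. Clearly $\vy\in V$.

Condition on all the $\xi_j$, which determines $S$. Then $\vd_j=\xi_j\vg+(1-\xi_j^2)^{1/2}\ve_j$, where the $\ve_j$ are independent and uniform on the unit sphere of $\vg^\perp$. Since $|S|=o(n)$, the singular value bound for $(\ve_j)_{j\in S}$ gives $D_S^TD_S\succeq\frac12I$ w.h.p.

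Let $\FS_S$ be the feasible set of $D_S$, and let $\vth^S(s)\in V$ be the projection of $s\vy$ onto it. With $\sgn0=0$, put
\[
\vx=s\vg+D_S(D_S^TD_S)^{-1}\bigl(\sgn(\vw_0)_S-sD_S^T\vg\bigr).
\]
Since $s|\xi_j|=O(1)$, we have $\|\vx-s\vg\|=O(\sqrt K)$. Also $D_S^T\vx=\sgn(\vw_0)_S$, so $\vx$ is the projection of $\vx+sD\vw_0$ onto $\FS_S$. Nonexpansiveness gives $\|\vth^S(s)-\vx\|\le\|s\vg-\vx\|$. Therefore $\|\vth^S(s)-s\vg\|=O(\sqrt K)$ for all $s\le\bar s$.

Now condition on $D_S$ as well. This fixes $V$ and the curve $s\mapsto\vth^S(s)-s\vg$, while the $\ve_j$ with $j\notin S$ remain independent and uniform. The curve is $(\|\vy\|+1)$-Lipschitz, so it has a $1/n$-net of polynomial size. Apply \eqref{eq:conc} in $\vg^\perp$, with a union bound over this net and over $j\notin S$. W.h.p.,
\[
\sup_{s\le\bar s}|\vd_j^T(\vth^S(s)-s\vg)|+\|P_V\vd_j\|=O\bigl(\sqrt{K\log n/n}\bigr)=o(1)\qquad(j\notin S).
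\]
Hence $|\vd_j^T\vth^S(s)|\le1-2\kappa+o(1)\le1-\kappa$ for $j\notin S$. So $\vth^S(s)\in\FS$, and $\vth(s)=\vth^S(s)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:unif}}
\begin{proof}
(a) Take a $1/n$-net of the sphere with at most $(3n)^n$ points. At each net point, the counts at the thresholds $x/\Lambda\pm1/n$ are binomial with means $n^{\gamma-x^2+o(1)}$. These means exceed $n^{1+c}$ for some $c>0$. By Chernoff's bound, a count differs from its mean by more than a factor of two with probability at most $2\exp(-n^{1+c}/8)$. A union bound over the net proves the first claim. In particular, every direction has a feature with correlation at least $x/\Lambda$, so $\FS$ lies in the ball of radius $\Lambda/x$. Let $x$ increase to $\sqrt{\gamma-1}$.

(b) Let $\ell=\lceil\eta n\rceil$. There are at most $(ep/\ell)^\ell$ sets $J$ of $\ell$ features. Use the singular value bound with
\[
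t^2=2\ell\log(ep/\ell)+2n=(2+o(1))(\gamma-1)\,\ell\log n .
\]
W.h.p., all these sets satisfy $\|D_J\|_{\rm op}^2\le(1+o(1))\ell/A^2$. If every feature in $J$ had $|\vd_j^T\vm|>1-\epsilon/2$, we would obtain the contradiction
\[
\ell(1-\epsilon/2)^2\le\|D_J^T\vm\|^2\le(1+o(1))\,\ell(1-\epsilon)^2 .
\]

(c) It suffices to treat dimension $\lfloor\delta^2n/16\rfloor$. The orthogonal projections of this rank have a $\delta/2$-net in operator norm of size $e^{O(n^2)}$. For a fixed member $P$ of the net, \eqref{eq:conc} gives $\Pr\{\|P\vd_j\|>\delta/2\}\le e^{-cn}$, with $c>0$ depending on $\delta$. Let $\ell=\lceil n\log n\rceil$. The probability that some member has $\ell$ such features is at most $e^{O(n^2)}p^\ell e^{-cn\ell}$, which tends to zero.
\end{proof}

\subsection*{Proof of Proposition \ref{pro:step}}
\begin{proof}
Take $S$, $V$ and $\kappa$ from Lemma \ref{lem:path}, and fix $0<\delta\le\min\{1/4,\kappa/3\}$. We apply Lemma \ref{lem:det} with
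\[
\vq=s_k\vy,\qquad\va=\vth(s_{k-1}),\qquad\vb=\vth(\min\{s_k,\bar s\}).
\]
For $s_{k-1}\le s\le s_k$ and $\vx\in\PP$,
\[
(\vq-\vth(s))^T(\vth(s)-\vx)=(s\vy-\vth(s))^T(\vth(s)-\vx)+(s_k-s)\,\vy^T(\vth(s)-\vx).
\]
The first term is nonnegative by \eqref{eq:vi}. The second is nonnegative because $\vy^T\vth(s)$ is nonnegative and nondecreasing. Thus \eqref{eq:hyp} holds. Lemma \ref{lem:path} shows that $V$ contains all the required vectors, and that $\|P_V\vd_j\|\le\delta$ for $j\notin S$. The bound on $|\vd_i^T\vd_j|$ is one of the standard estimates. Hence the test keeps every $j\notin S$ with
\begin{equation}\label{eq:kept}
|\vd_j^T\vm|+(1-\delta)r>1 .
\end{equation}

By \eqref{eq:count} and $|S|\le M$, more than $M$ indices outside $S$ have $|\xi_j|\ge(1-\delta)/B$. Each has $|\vd_j^T\vm|\ge(1-\delta)s_{k-1}/B-o(1)$, and at least one is rejected. Therefore
\[
(1-\delta)r\le1-(1-\delta)s_{k-1}/B+o(1).
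\]
Since $\|\va-\vb\|=2r$ and $\delta$ can be arbitrarily small, the result follows.
\end{proof}

\subsection*{Proof of Proposition \ref{pro:up}}
\begin{proof}
We treat two cases. In Case I, $\tau\Lambda<A$. We apply Lemma \ref{lem:path} with $\tau\Lambda<\bar s<\min\{A,B\}$, which w.h.p.\ covers all $s\le s_t$. In Case II, $\tau\Lambda\ge A$. Then $\vy=\vg$, $T=A$ and $1<\mu<\gamma$, so Lemma \ref{lem:unif} applies.

(a) We prove the stronger statement
\begin{equation}\label{eq:ray}
\|\vth(s)-\min\{s,T\}\vg\|=o(\Lambda).
\end{equation}
In Case I this follows from Lemma \ref{lem:path}. In Case II, we have $\|\vth(s)\|\le\|s\vg\|=s$, and hence $\|\vth(s)\|\le\min\{s,A\}+o(\Lambda)$ by Lemma \ref{lem:unif}(a). For any constant multiple $\bar s<A$ of $\Lambda$, monotonicity and Lemma \ref{lem:path} give $\vg^T\vth(s)\ge\min\{s,\bar s\}-o(\Lambda)$. Letting $\bar s/A$ tend to one gives $\vg^T\vth(s)\ge\min\{s,A\}-o(\Lambda)$. Expanding the square of the left side of \eqref{eq:ray} now proves it.

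(b) Let $\vc$ and $r$ be the center and radius of the ball. Then $\|\vc-\vth(s)\|=r\le1$, and a kept feature satisfies
\[
|\vd_j^T\vc|\ge1-r\ge\min\{s,T\}/B+\epsilon .
\]
In Case I, $\vc-\vth(s)\in V$, so $\vd_j^T\vc=s\xi_j+o(1)$ for $j\notin S$. Since $s\le T+o(\Lambda)<B$, a kept feature outside $S$ has $|\xi_j|\ge(1+\epsilon/2)/B$. By \eqref{eq:count}, at most $K+M/2\le M$ features are kept.

In Case II, $\|\vc\|\le\min\{s,T\}+o(\Lambda)$, so a kept feature has $|\vd_j^T\vc|/\|\vc\|\ge(1+\epsilon/2)/B$. Apply Lemma \ref{lem:unif}(a) with $x=(1+\epsilon/2)\sqrt{\gamma-\mu}$, which is below $\sqrt{\gamma-1}$ for small $\epsilon$. As $\gamma-x^2<\mu$, at most $M$ features are kept.

(c) Fix $\eta>0$. We ignore the last step and group the others by their starting point $s$.

In Case I, first consider $s\le s_*=\sqrt K\log n$. By \eqref{eq:speed} and Lemma \ref{lem:path}, $\|\vv(s)\|=O(s_*/s)$. Each such step multiplies $s$ by $1+\Omega(1/s_*)$. By \eqref{eq:s0}, there are $O(s_*\log n)=o(\Lambda)$ of them.

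Next consider all remaining steps with $s\le(1+\eta)T$. Here $\|\vv(s)\|\le1+o(1)$. This follows from \eqref{eq:speed} and Lemma \ref{lem:path} in Case I, and from $\|\vy\|=1$ in Case II. Since $\phi$ is nonincreasing, each of these steps has
\[
\int_{s_{k-1}}^{s_k}\frac{ds}{\phi(s)}\ge\frac{\Delta_k}{\phi(s_{k-1})}\ge1-o(1).
\]
All but at most one of them end by $(1+\eta)T$. Their number is therefore at most $\int_{s_0}^{T}ds/\phi(s)+\eta T/\epsilon+o(\Lambda)$.

Steps with $s>(1+\eta)T$ occur only in Case II. There $\|\vv(s)\|$ is the sine of the angle between $\vg$ and $s\vg-\vth(s)$. By \eqref{eq:ray}, the latter vector is $(s-T)\vg$ plus an error of norm $o(\Lambda)$. So $\|\vv(s)\|=o(1)$, and the lengths of these steps tend to infinity uniformly. As $s_t=O(\Lambda)$, there are $o(\Lambda)$ of them. Letting $\eta$ tend to zero completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:opt}}
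\begin{proof}
For $\sigma<B$, define
\[
\Phi(\sigma)=-\frac B2\log(B-\sigma),\qquad\text{so that}\qquad\Phi'(\sigma)=\frac1{2(1-\sigma/B)} .
\]
This function is convex, and $\Phi(T)-\Phi(s_0)=\frac B2\log X$ has order $\Lambda$.

For the lower bound, fix a constant multiple $\bar s$ of $\Lambda$ with $\gamma^{-1/2}\Lambda<\bar s<T$. Consider any scheme that keeps at most $M$ features at each step, and put $\sigma_k=\|\vth(\min\{s_k,\bar s\})\|$. By Lemma \ref{lem:path}, $\sigma_k=\min\{s_k,\bar s\}+o(\Lambda)$. If $s_{k-1}<\bar s$, Proposition \ref{pro:step} first gives $|\sigma_k-\sigma_{k-1}|\le3$, and then
\begin{equation}\label{eq:inc}
\min\{s_k,\bar s\}-s_{k-1}=o(\Lambda),\qquad
\sigma_k-\sigma_{k-1}\le2(1-\sigma_k/B)+o(1).
\end{equation}
The quantity $1-\sigma_k/B$ is bounded away from zero. Convexity therefore gives
\[
\Phi(\sigma_k)-\Phi(\sigma_{k-1})\le\Phi'(\sigma_k)(\sigma_k-\sigma_{k-1})\le1+o(1).
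\]
Later steps leave $\sigma_k$ unchanged. Summing yields $(1+o(1))N\ge\Phi(\bar s)-\Phi(s_0)-o(\Lambda)$. Now let $\bar s/T$ tend to one.

For the upper bound, fix a small $\epsilon>0$. By Proposition \ref{pro:up}(b), the threshold $\Delta^*$ in Algorithm \ref{alg} exceeds every $\Delta$ allowed there. Thus $\Delta^*>0$, and at most $M$ features are kept. Moreover, every step but the last satisfies the hypothesis of Proposition \ref{pro:up}(c) with
\[
\phi(s)=2(1-\min\{s,T\}/B)-3\epsilon .
\]
Hence $N\le(1+O(\epsilon))(\Phi(T)-\Phi(s_0))+o(\Lambda)$. Let $\epsilon$ tend to zero.
\end{proof}

\subsection*{Proof of Corollary \ref{cor}}
\begin{proof}
Define $\sigma_k$ as above, with $\bar s/T$ close to one. We have $\sigma_N-\sigma_0=\bar s-s_0+o(\Lambda)$. If $N\le(1-\epsilon)N_c$, some step therefore has $\sigma_k-\sigma_{k-1}\ge2+\epsilon$. At this step, $r\ge1+\epsilon/2$ in the proof of Proposition \ref{pro:step}. For small $\delta$, condition \eqref{eq:kept} then holds for all $j\notin S$. Its derivation did not use the memory limit, so all these features are kept. Since $|S|=o(p)$, this proves the first claim.

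For the second claim, increase $\mu$ towards $\gamma$. This preserves (A1)--(A3), and $B/\Lambda$ tends to infinity. Since $\frac B2\log X\le N_c\,B/(B-T)$, some $\mu<\gamma$ makes this quantity at most $(1+\epsilon/2)N_c$. Apply Theorem \ref{thm:opt} with that $\mu$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:all}}
\begin{proof}
Here $A<B$. By Lemma \ref{lem:unif}(a), the claimed bound is $O(\Lambda)$, so we may assume $N\le\sqrt n$. Fix a small $\epsilon>0$, and put $\delta=\epsilon/6$ and $\eta=\delta^2/32$. Let $\sigma_k=\max_{i\le k}\|\vth_i\|$. Consider a step with $\sigma_{k-1}\le(1-\epsilon)A$ and $\sigma_k>\sigma_{k-1}$.

Let $\va$ be the projection of $\vq_k$ onto the convex hull of $\PP$. Then $\va\in\FS$ and $\|\va\|\le\sigma_{k-1}$. Both $\va$ and $\vth_k$ satisfy the inequality in \eqref{eq:hyp}, whose left side is concave in $\vz$. So it also holds at the point $\vb$ of the segment $[\va,\vth_k]$ at distance $\min\{3,\|\vth_k-\va\|\}$ from $\va$. Define $\vm$ and $r$ as in Lemma \ref{lem:det}.

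Let $V$ be spanned by $\vq_k,\vth_0,\dots,\vth_k$ and the features with $|\vd_j^T\vm|>1-3\delta$. By Lemma \ref{lem:unif}(b), $\dim V\le\eta n+N+2\le\delta^2n/16$. By Lemma \ref{lem:unif}(c), all but $n\log n=o(M)$ features have $\|P_V\vd_j\|\le\delta$.

If $r=3/2$, Lemma \ref{lem:det} forces the test to keep all of these features, which exceeds the limit $M$. Hence $\vb=\vth_k$ and $\|\vm\|\ge\sigma_k-3/2$. By Lemma \ref{lem:unif}(a), at least $3M$ features have $|\vd_j^T\vm|\ge(1-\delta)\|\vm\|/B$. One of them is rejected and has $\|P_V\vd_j\|\le\delta$. Lemma \ref{lem:det} gives $(1-\delta)r\le1-(1-\delta)\|\vm\|/B$, and so
\[
\sigma_k-\sigma_{k-1}\le2r\le2(1-\sigma_k/B)+O(\epsilon).
\]

As in the proof of Theorem \ref{thm:opt}, each step raises $\Phi(\sigma_k)$ by at most $1+O(\epsilon)$ until $\sigma_k$ exceeds $(1-\epsilon)A$. After that, the total further increase is $O(\epsilon\Lambda)$, because $\sigma_N\le A+o(\Lambda)$. Therefore
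\[
\Phi(\|\vth_N\|)-\Phi(\|\vth_0\|)\le(1+O(\epsilon))N+O(\epsilon\Lambda).
\]
All the events used depend only on $D$. Letting $\epsilon$ tend to zero proves the theorem.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:comp}}
\begin{proof}
Fix a small $\epsilon>0$ and put $\bar s=(1-\epsilon)T$. In each of the four bounds below, we finally let $\epsilon$ tend to zero.

\emph{DASS, upper bound.} Take $R/2=1-T/B-\epsilon$. The region at step $k$ lies in $\BB(s_{k-1},2\Delta_k)$, so Proposition \ref{pro:up}(b) shows that at most $M$ features are kept. Proposition \ref{pro:up}(c), with $\phi=R/2$, gives $N\le(T-s_0)/(1-T/B-\epsilon)+o(\Lambda)$. Note that $(T-s_0)/(1-T/B)=B(X-1)$.

\emph{DASS, lower bound.} Suppose that $R$ meets the memory limit. The dome test is sequentially safe, so \eqref{eq:inc} applies. It provides a step with $1<k<N$ that starts at some $s\in[(1-3\epsilon)T,(1-2\epsilon)T]$. The base of its dome has radius $R/2$ and center $\vth(s)+\Delta_k\vv(s)$. Both $\vn$ and $\vv(s)$ lie in the subspace $V$ of Lemma \ref{lem:path}. Hence, for $j\notin S$, the maximum of $|\vd_j^T\vth|$ over this base is at least
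\[
s|\xi_j|-o(1)+(1-o(1))R/2 .
\]
By \eqref{eq:count}, some rejected $j\notin S$ has $|\xi_j|\ge(1-\epsilon)/B$. Thus $R/2\le1-T/B+O(\epsilon)$. By \eqref{eq:edpp} and \eqref{eq:dass}, each step moves the dual solution by at most $R/2$. Proposition \ref{pro:up}(a) then gives $NR/2\ge T-s_0-o(\Lambda)$, as required.

\emph{Geometric grid, upper bound.} Let $h=N^{-1}\log(s_t/s_0)$, so that $\Delta_k=(e^h-1)s_{k-1}$. By \eqref{eq:speed} and Proposition \ref{pro:up}(a),
\[
\Delta_k\|\vv(s_{k-1})\|\le(e^h-1)(T+o(\Lambda)).
\]
By Proposition \ref{pro:up}(b), the test for \eqref{eq:edpp} meets the memory limit if $hT\le2(1-T/B-2\epsilon)$. The least $N$ with this property gives the stated upper bound.

\emph{Geometric grid, lower bound.} At most $1+h^{-1}\log\frac1{1-\epsilon}$ steps start in $[(1-\epsilon)\bar s,\bar s)$. Define $\sigma_k$ as in the proof of Theorem \ref{thm:opt}. By \eqref{eq:inc}, these steps raise $\sigma_k$ by $\epsilon\bar s-o(\Lambda)$ in total, and each raises it by at most $2(1-T/B)+O(\epsilon)$. Hence
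\[
\frac1h\ge(1-O(\epsilon))\frac{T}{2(1-T/B)} .
\]
Multiplying by $\log(s_t/s_0)=\log(\lm/\lat)$ completes the proof.
\end{proof}

\end{document}
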